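\documentclass[aps,pra,onecolumn,tightenlines]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lone}[1]{\|#1\|_{\ell_1}}
\newcommand{\fro}[1]{\|#1\|_{\rm fro}}
\newcommand{\dia}[1]{\|#1\|_{\diamond}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Sc}{\mathcal S}
\newcommand{\hc}{\mathrm{h.c.}}

\begin{document}

\title{Query complexity of compressive quantum process tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressive process tomography was proposed as a way to identify an
$s$-sparse process matrix in dimension $d$ from about $s\log d$
experimental configurations. We ask how many \emph{uses} of the process
are needed to reach error $\eps$ in the diamond norm. For any known basis
of unitary operators and an unknown sparsity pattern,
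$\Ot(s^{4/3}\log^{2/3}d/\eps^2)$ uses with fixed inputs suffice. The
exponent $4/3$ is optimal for nonadaptive protocols in the Pauli basis,
when $d\ge s^2$ and $\eps\le s^{-1/6}$. If the process matrix also has
bounded entrywise $\ell_1$ norm, $\Ot(s\log d/\eps^4)$ uses suffice. At
fixed small error, in the Pauli basis and for $\log d\le s\le\sqrt d$,
this is optimal among all protocols up to powers of $\log s$. The upper
bounds extend to nearly sparse processes. They use Bell-pair inputs and
collective measurements, and are not claimed to be computationally
efficient.
\end{abstract}

\maketitle

A quantum gate is characterized in order to predict what it will do inside
a larger computation. There it meets states, possibly entangled with other
registers, that were never tried during calibration. The error of a
reconstruction should therefore be measured on the worst input, which is
what the diamond norm does. For an arbitrary process on $n$ qubits, with
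$d=2^n$, error $\eps$ in this norm costs $\Theta(d^4/\eps^2)$ uses of the
process \cite{MB,CGOYZ}. Shabani \emph{et al.} \cite{Shabani}, building on
Ref.~\cite{Kosut}, observed that the process matrix of an engineered gate
is often close to a matrix with only $s$ nonzero entries. They argued that
$O(s\log d)$ configurations then suffice, and listed sharper scaling laws
as a problem for further work. A configuration, however, is an expectation
value, whose measurement takes many uses, and their error bound is
entrywise. This leaves open how much sparsity reduces the total cost of a
worst-case prediction.

Here we determine that cost, up to logarithmic factors, in several
regimes. At fixed accuracy, and for process matrices of bounded $\ell_1$
norm, $s\log d$ is the right number of uses. The factor $\log d$ is
unavoidable, and it comes from the search for the worst input. At high
accuracy the linear law fails for every protocol whose inputs are chosen
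in advance, and the right power of the sparsity is $s^{4/3}$.

The scheme of Ref.~\cite{Shabani} has been applied to superconducting
gates \cite{Rodionov}. Recovery theorems have mostly concerned low Kraus
rank \cite{FGLE,KKEG}, for which the optimal number of uses is now known,
is exponential in $n$, and is attained nonadaptively \cite{MB,CGOYZ,CO}.
For sparsity there are efficient methods for diagonal process matrices,
that is, Pauli channels \cite{HYF,FO}, and diamond-norm bounds for
unitary processes \cite{GL,HH}. We know of no earlier diamond-norm bound
for general sparse processes that is subquadratic in $s$.

Let $\{\Gamma_\alpha\}$ be a known basis of $d^2$ unitaries with
$\Tr\Gamma_\alpha^\dagger\Gamma_\beta=d\,\delta_{\alpha\beta}$. Examples
are the Pauli operators, and the Pauli operators multiplied by any target
gate. A process has the representation
\begin{equation}
\Sc(\rho)=\sum_{\alpha,\beta}\chi_{\alpha\beta}\,
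\Gamma_\alpha\rho\Gamma_\beta^\dagger ,
\label{eq:chi}
\end{equation}
where $\chi$ is a density matrix. Applying $\Sc$ to one half of $n$ Bell
pairs produces one copy of the state $\chi$, written in a known basis. We
call the process \emph{$s$-sparse} if $\chi$ has at most $s$ nonzero
entries. We call it \emph{$(s,\eps)$-compressible} if the moduli of all
but the $s$ largest entries sum to at most $\eps^2$. The positions of the
entries are unknown.

A general protocol makes $N$ uses of $\Sc$, with arbitrary quantum memory
and arbitrary operations between uses. A \emph{nonadaptive} protocol
applies $\Sc^{\otimes N}$ to part of one fixed state, which may be
entangled across all uses, and then makes an arbitrary measurement.
Protocols must succeed with probability at least $2/3$. We write
$\nu=\min\{s,n\}$, and $\Ot$ hides only powers of $\log(s/\eps)$.

\medskip\noindent\textbf{Theorem 1 (recovery).}
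\emph{Let $\eps\le1/3$ and let $\Sc$ be $(s,\eps)$-compressible. There are
nonadaptive protocols, using only Bell-pair inputs, that output a
completely positive, trace-preserving estimate with error $O(\eps)$}
\begin{enumerate}
\item[(a)] \emph{in the diamond norm, from
$\Ot(s^{4/3}\nu^{2/3}/\eps^2)$ uses;}
\item[(b)] \emph{in the diamond norm, from $\Ot(s\nu R^2/\eps^4)$ uses, if
it is known that $\sum_{\alpha\beta}|\chi_{\alpha\beta}|\le R$;}
\item[(c)] \emph{in the trace norm of $\chi$, from $\Ot(s/\eps^2)$ uses.}
\end{enumerate}

The next two theorems concern the Pauli basis. They assume that $s$ is
above an absolute constant, that $\eps$ is below an absolute constant, and
that $d\ge s^2$. In both, the task is to learn, to diamond error $\eps$,
every $s$-sparse process with $\sum|\chi_{\alpha\beta}|\le4$.

\medskip\noindent\textbf{Theorem 2 (all protocols).}
\emph{Every protocol for this task has}
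\begin{equation}
N=\Omega\!\left(\frac{s\nu}{\eps^2\log s}\right).
\end{equation}

\noindent\textbf{Theorem 3 (nonadaptive protocols).}
\emph{Every nonadaptive protocol for this task has}
\begin{equation}
N=\Omega\!\left(\frac{1}{\log^{10}s}\,
\min\Big\{\frac{s}{\eps^4},\frac{s^{4/3}}{\eps^2}\Big\}\right).
\label{eq:lower}
\end{equation}

Under these assumptions, and up to powers of $\log(s/\eps)$, the bounds
meet as follows. For $s\le n$ the optimal cost over all protocols is
$s^2/\eps^2$. For $s\ge n$, $R=4$ and fixed $\eps$ it is $s\log d$. For
nonadaptive protocols and $\eps\le s^{-1/6}$, the cost for the class of
all $s$-sparse processes is $s^{4/3}/\eps^2$, within a further factor
$\nu^{2/3}$. For $R=4$, the minimum in Eq.~(\ref{eq:lower}) gives the
nonadaptive cost throughout the range of $\eps$, within a further factor
$\nu$.

The difficulty is that entries too small to be detected individually can
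add coherently on a special input. Estimating entries alone gives the
bound $s^2/\eps^2$. To do better we also estimate the response of the
process to an exponentially large family of inputs and observables, all
from the same copies of $\chi$. We split each input into spectral levels
$\lambda$. Trace preservation bounds the variance of a test at level
$\lambda$ by $O(\lambda)$, while its rank is $O(s/\lambda)$. The noisiest
tests are therefore the least numerous, and the two effects cancel.

This cancellation requires a form of shadow tomography \cite{Aar,BO} whose
cost is proportional both to the variance and to the \emph{first} power of
the logarithm of the number of observables. We prove one in
Appendices~\ref{app:sel} and \ref{app:many}. For $M$ observables of norm
at most one in dimension $k$, it attains errors
\begin{equation}
O\Big(\gamma\sqrt{\Tr\rho U_j^2}+\gamma^2\Big)
\quad\text{from}\quad
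\gamma^{-2}\log(2M)\,\mathrm{polylog}(k/\gamma)\ \text{copies}.
\end{equation}
Shadow tomography is developing quickly (see, e.g., Ref.~\cite{OneMany}),
and we claim no priority for the additive-error special case. Theorem 1 is
proved in Appendix~\ref{app:perf}. Theorems 2 and 3 are proved in
Appendices~\ref{app:all} and \ref{app:non}. The second of these proofs
disguises a dense perturbation, visible only on rare inputs, as a random
sparse one.

Several questions remain. We do not know whether adaptive inputs restore a
linear law at high accuracy, or whether the bound on $R$ can be removed
from Theorem 1(b). The power of $\log d$ at high accuracy is not
determined. Finally, our measurements act jointly on many copies and we
give no efficient circuit for them, whereas Ref.~\cite{Shabani} uses
single-body operations. The lower bounds apply to such simpler experiments
as well.

\appendix

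\section{Norms and standard facts}

We write $\norm{\cdot}$, $\norm{\cdot}_1$ and $\fro{\cdot}$ for the
operator, trace and Frobenius norms, and $\lone{\cdot}$ and
$\norm{\cdot}_{\ell_\infty}$ for entrywise norms. For a matrix $X$,
$\dia X$ is the diamond norm of the map obtained by putting $X$ in
Eq.~(\ref{eq:chi}). For a unit vector
$\psi\in\mathbb C^d\otimes\mathbb C^d$, let $A=A_\psi$ be the matrix with
unit columns $(\Gamma_\alpha\otimes I)\psi$. For Hermitian $X$,
\begin{equation}
\norm X_1\le\dia X=\max_\psi\norm{AXA^\dagger}_1\le\lone X .
\label{eq:dia}
\end{equation}
Trace preservation gives $\Tr A\chi A^\dagger=1$.

We use the following facts \cite{Bhatia,Watrous}. The logarithm is
operator monotone and operator concave. Hence, when $S$ and $S+Y$ are
positive definite,
\begin{equation}
\ln(S+Y)\le\ln S+D_S(Y),\qquad
D_S(Y)=\int_0^\infty(S+u)^{-1}Y(S+u)^{-1}du .
\label{eq:tangent}
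\end{equation}
The map $D_S$ is positive and $D_S(S)=I$. For Hermitian $H,K$ we have
$\Tr e^{H+K}\le\Tr e^He^K$ (Golden--Thompson). The map
$\rho\mapsto\sum_iK_i\rho L_i^\dagger$ has diamond norm at most
$\norm{\sum K_i^\dagger K_i}^{1/2}\norm{\sum L_i^\dagger L_i}^{1/2}$.

Let $\sigma$ be a full-rank state, $U$ Hermitian with $\norm U\le1$, and
$|\theta|\le1$. Let $\sigma_{\theta U}$ be the state proportional to
$\exp(\ln\sigma+\theta U)$. Golden--Thompson and $e^x\le1+x+x^2$ on
$[-1,1]$ give, for every state $\rho$,
\begin{equation}
\Tr\rho\ln\sigma_{\theta U}-\Tr\rho\ln\sigma
\ge\theta\Tr(\rho-\sigma)U-\theta^2\Tr\sigma U^2 .
\label{eq:mw}
\end{equation}
Below, $C$ denotes absolute constants. Auxiliary symbols are local to each
appendix.

\section{Selecting an observable by operator concavity}
\label{app:sel}

The following argument combines the potential of the classical Prod
algorithm \cite{CMS} with the logarithmic-derivative measurement of
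Ref.~\cite{BT}.

\medskip\noindent\textbf{Lemma 1.}
\emph{Let $\{X_j\}$ be finitely many Hermitian matrices with
$\norm{X_j}\le1/2$, and let $\pi_j>0$ with $\sum\pi_j\le1$. There is a
measurement on $N$ copies of an unknown state $\rho$ whose outcome $J$
satisfies, for every $l$,}
\[
\mathbb E\,\Tr\rho X_J\ge\Tr\rho X_l-\Tr\rho X_l^2-N^{-1}\ln(1/\pi_l).
\]

\emph{Proof.} Put $F_{j,t}=\pi_j(I+X_j)^{\otimes t}$ and
$S_t=\sum_jF_{j,t}$. Choose $t$ uniformly from $\{0,\dots,N-1\}$ and apply
the POVM $\{D_{S_t}(F_{j,t})\}_j$ to $t$ copies. Since
$S_{t+1}=S_t\otimes I+\sum_jF_{j,t}\otimes X_j$, Eq.~(\ref{eq:tangent})
gives
\[
\ln S_{t+1}\le(\ln S_t)\otimes I+\sum_jD_{S_t}(F_{j,t})\otimes X_j .
\]
Take the expectation in $\rho^{\otimes(t+1)}$ and sum over $t$. As
$\ln S_0\le0$, we get
$\Tr\rho^{\otimes N}\ln S_N\le N\,\mathbb E\Tr\rho X_J$. By monotonicity
$\ln S_N\ge\ln F_{l,N}$, so the left side is at least
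$\ln\pi_l+N\Tr\rho\ln(I+X_l)$. Finally, $\ln(1+x)\ge x-x^2$ for
$|x|\le1/2$. \hfill$\square$

\section{Estimating many observables}
\label{app:many}

\noindent\textbf{Lemma 2.}
\emph{Let $U_1,\dots,U_M$ be Hermitian $k\times k$ matrices of norm at
most one. Let $0<\gamma,\zeta\le1/2$ and
$\Lambda=\lceil\ln(k/(\gamma^2\zeta))\rceil+2$. From
$O(\gamma^{-2}\Lambda^5(\ln M+\Lambda))$ copies of $\rho$ one can find a
state $\sigma$ such that, with probability at least $1-\zeta$,}
\[
|\Tr(\rho-\sigma)U_j|\le C\gamma\sqrt{\Tr\rho U_j^2+\gamma^2}
\qquad\text{\emph{for all} }j.
\]

We use matrix multiplicative updates, as in Ref.~\cite{ACHKN}. Each round
selects a whole sequence of updates, so that only $O(\Lambda)$ rounds are
needed.

\emph{Proof.} Put $a=\gamma^2$ and $f(\sigma)=\Tr\rho\ln\sigma$. A
\emph{path} starts at $I/k$ and consists of steps
\[
\sigma\mapsto(1-a)\sigma_{\theta U}+aI/k,\qqu\quad\theta\in\{\pm2^{-i}:\gamma/4\le2^{-i}\le1\}.
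\]
The operators $U$ \emph{available} at $\sigma$ are the $U_j$, the
operators $(\ln\sigma-\ln\tau)/\Lambda$ for states $\tau$ on the path so
far, and the squares of all these. Every state on a path satisfies
$-\Lambda\le\ln\sigma\le0$. So available operators have norm at most one,
and $-\Lambda\le f\le0$. Call a path \emph{stable} if no single further
step increases $f$ by more than $3a$.

\emph{Stable paths give good estimates.} By monotonicity of the logarithm,
the mixing in a step lowers $f$ by at most $2a$. At the end $\sigma$ of a
stable path, Eq.~(\ref{eq:mw}) therefore gives
$\theta\Tr(\rho-\sigma)U\le\theta^2v+5a$, where $v=\Tr\sigma U^2$. Choose
$|\theta|$ within a factor two below $\sqrt{a/(v+a)}$. Then every
available $U$ satisfies
\begin{equation}
|\Tr(\rho-\sigma)U|\le11\sqrt{a(v+a)} .
\label{eq:stable}
\end{equation}
If $U^2$ is also available, apply this to $U^2$ and use $U^4\le U^2$.
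With $w=\Tr\rho U^2$ we obtain
\begin{equation}
w+a\le12(v+a),\qquad v+a\le124(w+a).
\label{eq:compare}
\end{equation}
It thus suffices to find a stable path.

\emph{A variance bound.} Let a stable path end at $\sigma$ and pass
through $\tau$. Put $Y=\ln\sigma-\ln\tau$, and suppose that
$G=\Tr\rho Y\ge0$. We claim that
\begin{equation}
\Tr\rho Y^2\le C(\Lambda G+a\Lambda^2).
\label{eq:var}
\end{equation}
Let $\sigma_i,\tau_j$ be the eigenvalues and $\ket i,\ket{j'}$ the
eigenvectors of $\sigma,\tau$. As in Ref.~\cite{NS}, put
$P_{ij}=\sigma_i|\langle i|j'\rangle|^2$ and
$y_{ij}=\ln(\sigma_i/\tau_j)\le\Lambda$. Then
\[
\Tr\sigma Y^2=\sum P_{ij}y_{ij}^2,\qquad
D:=\Tr\sigma Y=\sum P_{ij}(y_{ij}+e^{-y_{ij}}-1).
\]
For $y\le\Lambda$ we have $y^2\le(2+\Lambda)(y+e^{-y}-1)$. Hence
$\Tr\sigma Y^2\le2\Lambda D$. Equation~(\ref{eq:stable}) for
$U=Y/\Lambda$ gives
\[
|G-D|\le11\sqrt{2a\Lambda D+a^2\Lambda^2}\le D/2+Ca\Lambda ,
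\]
so $D\le2G+Ca\Lambda$. Now Eq.~(\ref{eq:compare}) yields
Eq.~(\ref{eq:var}).

\emph{Finding a stable path.} Let $L=3\Lambda$, $b=a/(L+1)$, and
$c_i=a+ib\in[a,2a]$ for $0\le i\le L+1$. Suppose that $q$ extends a path
$p$ by $r\ge0$ steps, moving its endpoint from $\tau$ to $\sigma$. Define
\[
\mathrm{gain}_i(q)=f(\sigma)-f(\tau)-c_ir,\qquad
g_i(p)=\max_q\mathrm{gain}_i(q)\in[0,\Lambda].
\]
A maximizer has $r\le\Lambda/a$ and produces a stable path. Gains add
under concatenation, and $g_i$ is a convex function of the price $c_i$.
Therefore
\begin{equation}
g_i(pq)\le g_i(p)-\mathrm{gain}_i(q),\qquad
2g_i(p)\le g_{i-1}(p)+g_{i+1}(p).
\label{eq:g}
\end{equation}

Start from the empty path $p_0$. In round $i=1,\dots,L$, use Lemma 1 on
fresh copies to select an extension $J$ of $p_{i-1}$ with
$r\le\Lambda/a$, and set $p_i=p_{i-1}J$. At most $B$ steps are available
at any point, where $\ln B=O(\ln M+\Lambda)$. Give the empty extension
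weight $1-\zeta$, and each other extension weight $\zeta(2B)^{-r}$. Take
\[
X_q=\eta(\ln\sigma-\ln\tau-c_irI),\qquad \eta=c/\Lambda^3,\qquad
N=\Big\lceil\frac{2\ln(2B/\zeta)}{\eta b}\Big\rceil ,
\]
with $c$ a small absolute constant. Then
$\norm{X_q}\le3\eta\Lambda\le1/2$ and
$\Tr\rho X_q=\eta\,\mathrm{gain}_i(q)$.

Compare with an extension $q$ attaining $g=g_{i+1}(p_{i-1})$. It has
$\mathrm{gain}_i(q)=g+br$. If $r\ge1$, then Eq.~(\ref{eq:var}), with
$G\le g+2ar$ and $ar\le\Lambda$, gives
\[
\Tr\rho X_q^2\le C\eta^2\Lambda^2(g+ar)\le\eta(g+br)/2 .
\]
Also $N^{-1}\ln(1/\pi_q)\le\eta br/2$. So Lemma 1 gives
$\mathbb E\,\mathrm{gain}_i(J)\ge g/2$. If $r=0$, then $g=0$ and Lemma 1
gives $\mathbb E\,\mathrm{gain}_i(J)\ge-2\zeta/(\eta N)\ge-\zeta a/4$. In
either case Eq.~(\ref{eq:g}) implies
\[
\mathbb E\,[\,g_i(p_i)\mid p_{i-1}]\le g_{i-1}(p_{i-1})/2+\zeta a/4 .
\]
Thus $\mathbb E\,g_L(p_L)\le2^{-L}\Lambda+\zeta a/2\le\zeta a$. With
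probability at least $1-\zeta$ we have $g_L(p_L)\le a$, and then $p_L$ is
stable. The number of copies is $LN$. \hfill$\square$

\medskip
We use Lemma 2 in the following form. Let $\mathcal T$ be a finite family
of matrices, called \emph{tests}, with $\norm T\le B$ and
$\Tr\rho(T^\dagger T+TT^\dagger)\le V$. Apply the lemma to the Hermitian
real and imaginary parts of $T/B$. All the values $\Tr\rho T$ are then
obtained to accuracy $\delta$ from
\begin{equation}
\big(1+V/\delta^2+B/\delta\big)\ln(2|\mathcal T|)
\label{eq:cost}
\end{equation}
copies, up to a factor polylogarithmic in $k$, $1/\zeta$ and the first
bracket.

\section{Covering numbers}

The next lemma is the usual consequence of learning a state by
multiplicative updates \cite{ACHKN}.

\medskip\noindent\textbf{Lemma 3.}
\emph{Let $O_1,\dots,O_m$ be $D\times D$ matrices of norm at most one.
Every subset of $\{(\Tr XO_e)_e:\norm X_1\le r\}$ contains a $t$-net in
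$\ell_\infty$ whose size has logarithm
$O((1+r^2/t^2)\ln(2D)\ln(2m))$.}

\emph{Proof.} Rescale so that $r=1$. The state
\[
\omega=\frac12\begin{pmatrix}|X^\dagger|&X\\X^\dagger&|X|\end{pmatrix}
+(1-\norm X_1)\frac{I}{2D}
\]
has $\Tr\omega(\ket1\bra0\otimes O_e)=\frac12\Tr XO_e$. Consider the $2m$
Hermitian real and imaginary parts of these observables, and put
$t'=\min\{1,t/8\}$. Start from $\sigma=I/(2D)$. Whenever one of the $2m$
expectations differs between $\omega$ and $\sigma$ by more than $t'$,
update $\sigma$ as in Eq.~(\ref{eq:mw}) with $\theta=\pm t'/2$. This
raises $\Tr\omega\ln\sigma$ by at least $t'^2/4$. There are therefore at
most $4\ln(2D)/t'^2$ updates, each one of $4m$ possibilities. Two matrices
with the same sequence of updates give vectors within $4\sqrt2\,t'\le t$.
Keep one member of the subset for each sequence. \hfill$\square$

\section{Performance of the algorithm}
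\label{app:perf}

We prove Theorem 1. The protocol prepares copies of $\chi$ and measures
them in up to four stages. It makes polylogarithmically many calls to
Lemma 2, with $\zeta$ chosen so that all succeed with probability $0.9$.
It outputs any process $\chi'$ in the promised class that satisfies
Eq.~(\ref{eq:outside}) below and matches each estimated test value to its
stated accuracy. When all stages succeed, $\chi$ itself qualifies. We bound
$\chi-\chi'$ on this event.

\emph{Stage 1: the relevant basis elements.} Put $u=\eps^2/s$ and
$p_\alpha=\chi_{\alpha\alpha}$. Measure $O(u^{-1}\ln(1/u))$ copies in the
basis $\alpha$, obtaining frequencies $\hat p_\alpha$. Let
$S=\{\alpha:\hat p_\alpha\ge4u\}$.

For the analysis, pool the labels with $p_\alpha<u/2$ into $O(1/u)$ groups
of mass at most $u$. By the Chernoff bound, with probability $0.9$, each
group or remaining label of mass $P$ has frequency within $(P+u)/4$ of
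$P$. Then $3u\le p_\alpha\le2\hat p_\alpha$ on $S$, and
\begin{equation}
\chi_{\alpha\alpha}\le6u\qquad(\alpha\notin S).
\label{eq:outside}
\end{equation}
Compressibility gives $k:=|S|\le2s$.

Let $\Pi$ project onto $S$, and let $\Pi^\perp=I-\Pi$. Positivity and
compressibility give
$\lone{\Pi^\perp\chi\Pi^\perp}\le6us+\eps^2=7\eps^2$. Hence
$\fro{A\Pi^\perp\sqrt\chi}\le\sqrt7\,\eps$ for every input, whereas
$\fro{A\sqrt\chi}=1$. It follows that
\begin{equation}
\dia{\chi-\Pi\chi\Pi}\le8\eps,\qquad \Tr A\Pi\chi\Pi A^\dagger\le4 .
\label{eq:trunc}
\end{equation}
The same holds for $\chi'$. It remains to bound
$\Delta=\Pi(\chi-\chi')\Pi$. From now on all indices, including the column
indices of $A$, lie in $S$. We apply Lemma 2 in dimension $k+1$, after
mapping the complement of $S$ to one extra level.

\emph{Stage 2: individual entries.} Fix a parameter $N\ge s/\eps^2$. Group
the tests $\ket\beta\bra\alpha$ by the dyadic size of
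$\hat p_\alpha+\hat p_\beta$. They have $B=1$ and
$V\le2(\hat p_\alpha+\hat p_\beta)$. By Eq.~(\ref{eq:cost}), $\Ot(N)$
copies ensure
\begin{equation}
|\Delta_{\alpha\beta}|\le C\sqrt{(\hat p_\alpha+\hat p_\beta)/N}.
\label{eq:entry}
\end{equation}
Apart from a remainder of $\ell_1$ norm at most $2\eps^2$, the matrix
$\Delta$ has at most $2s$ nonzero entries. Their contribution can be
written as $\hat P^{1/2}Z+Z'\hat P^{1/2}$, where
$\hat P=\mathrm{diag}(\hat p_\alpha)$ and
$\fro Z,\fro{Z'}\le C\sqrt{s/N}$. So
$\norm\Delta_1\le C\sqrt{s/N}+2\eps^2$, which proves (c).

Also $\lone\Delta\le Cs/\sqrt N+2\eps^2$. Taking $N=s^2/\eps^2$ proves (a)
and (b) when $s\le n$. We now assume $s>n$.

\emph{Stage 3: heavy rows and columns.} Fix $1\le h\le\sqrt s$, suppose
$N\ge hsn$, and let $H=\{\alpha:\hat p_\alpha>1/h\}$. Let $\Delta^H$
consist of the entries of $\Delta$ whose row or column lies in $H$. We
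show that $\Ot(N)$ further copies ensure
\begin{equation}
\dia{\Delta^H}\le C\sqrt{hsn/N}\,\log s .
\label{eq:heavy}
\end{equation}
Since $|H|\le h$, Eq.~(\ref{eq:entry}) bounds the $\ell_1$ norm of the
$H\times H$ block by $C\sqrt{h^3/N}\le C\sqrt{hs/N}$. The columns in $H$
contribute at most
\[
\sum_{\alpha\in H}\ \max_{r\in\mathcal K}|\bra r\Delta\ket\alpha|,
\qquad
\mathcal K=\{A_\psi^\dagger w:\norm\psi=\norm w=1\},
\]
to Eq.~(\ref{eq:dia}), and so do the rows.

The coordinates of $r\in\mathcal K$ have the form
$\Tr X\Gamma_\beta^\dagger$ with $\norm X_1\le1$. By Lemma 3, $\mathcal K$
has $2^{-j}$-nets of logarithmic size $\Ot(4^jn)$. Let $r_j$ be the net
point for $r$, for $1\le j\le J=\lceil\frac12\log_2s\rceil$, and let
$r_0=0$. We use the tests $\ket\alpha\bra x$ with $\alpha\in H$ and
$x=r_j-r_{j-1}$, grouped by $j$ and by the dyadic size of $\hat p_\alpha$.

Here $\norm x_{\ell_\infty}\le3\cdot2^{-j}$. Moreover
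$\lone\chi\le\sqrt s\,\fro\chi+\eps^2\le2\sqrt s\le2s\hat p_\alpha$.
Therefore
\[
B\le C2^{-j}\sqrt s,\qquad
V=\bra x\chi\ket x+p_\alpha\norm x^2\le C4^{-j}s\hat p_\alpha .
\]
By Eq.~(\ref{eq:cost}), accuracy
$\delta_\alpha=\sqrt{\hat p_\alpha sn/N}$ costs
$\Ot(N+2^j\sqrt{hnN})=\Ot(N)$ copies. By Eq.~(\ref{eq:entry}), the
remainder satisfies
\[
|\bra{r-r_J}\Delta\ket\alpha|\le s^{-1/2}\sum_\beta|\Delta_{\beta\alpha}|
\le C\delta_\alpha .
\]
So $|\bra r\Delta\ket\alpha|\le CJ\delta_\alpha$. Summing, with
$\sum_{\alpha\in H}\sqrt{\hat p_\alpha}\le\sqrt h$, proves
Eq.~(\ref{eq:heavy}).

\emph{Stage 4: all inputs and observables.} For each input, $AA^\dagger$
has trace $k$ and rank at most $k$. Let $P_0$ be its spectral projector on
$(0,1]$, and let $P_j$ be its spectral projector on $(2^{j-1},2^j]$ for
$1\le j\le\lceil\log_2k\rceil$. Write $\lambda=2^j$. Then $P_j$ has rank
at most $2k/\lambda$. For the Hermitian matrix $Y=A\Delta A^\dagger$ we
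have $Y=\sum_j(P_jYP_{\le j}+P_{<j}YP_j)$. Hence
\begin{equation}
\dia\Delta\le2\sum_j\ \sup_{T\in\mathcal F_j}|\Tr\Delta T|,
\qquad
\mathcal F_j=\{A^\dagger WA:\ W=P_{\le j}WP_j,\ \norm W\le1\},
\label{eq:levels}
\end{equation}
where the input $\psi$ also varies in $\mathcal F_j$.

For $T\in\mathcal F_j$ we have $\norm T\le\lambda$, and both $T^\dagger T$
and $TT^\dagger$ are at most $\lambda A^\dagger A$. By
Eq.~(\ref{eq:trunc}) we may take $B=\lambda$ and $V=8\lambda$.

To cover $\mathcal F_j$, write
\[
T_{\beta\alpha}=\sum_{x,y}W_{xy}\,
\overline{[(\Gamma_\beta\otimes I)\psi]_x}\,[(\Gamma_\alpha\otimes I)\psi]_y
=\Tr X(\bar\Gamma_\beta\otimes I\otimes\Gamma_\alpha\otimes I),
\]
where $X=\ket{\bar\psi\otimes\psi}\sum_{x,y}W_{xy}\bra{x,y}$. This matrix
has rank one, and $\norm X_1^2=\fro W^2\le2k/\lambda$. Lemma 3, in
dimension $d^4$, thus covers the input and the observable together. For
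$t\le1$ it gives a $t$-net inside $\mathcal F_j$ of logarithmic size
$\Ot(sn/(\lambda t^2))$.

Put $\delta=\eps/\log_2^2s$ and estimate each net to accuracy $\delta$.
The factor $\lambda$ cancels in Eq.~(\ref{eq:cost}), and the cost is
$\Ot(sn/(t^2\delta^2))$. Let $\ell$ be a known bound on
$\lone{\Delta-\Delta^H}$. If $T'$ is the net point for $T$, then
\[
|\Tr\Delta T|\le|\Tr\Delta T'|+|\Tr(\Delta-\Delta^H)(T-T')|
+|\Tr\Delta^H(T-T')|\le2\delta+t\ell+2\dia{\Delta^H}.
\]
Choose $t=\min\{1,\delta/\ell\}$ and $N=hsn/\delta^2$.
Equations~(\ref{eq:heavy}) and (\ref{eq:levels}) give
$\dia\Delta=O(\eps)$. The total number of uses is
\begin{equation}
\Ot\!\left(\frac{sn}{\eps^2}\Big(h+\frac{\ell^2}{\eps^2}\Big)\right).
\end{equation}

For (b), take $h=1$ and $\ell=2R$. We may assume $1\le R\le2\sqrt s$. For
(a), Eq.~(\ref{eq:entry}) allows $\ell=Cs/\sqrt{hN}+2\eps^2$, so that
$\ell^2/\eps^2=O(1+s/(h^2n))$. Take $h=(s/n)^{1/3}$. \hfill$\square$

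\section{A lower bound for all protocols}
\label{app:all}

Both lower bounds use a \emph{flag} qubit whose input is discarded. The
map $\rho\mapsto\Tr(\rho)\ket b\bra{b'}$ on this qubit has at most $8$
entries in the Pauli basis, with total modulus at most $2$. Below, $\rho$
is the input on the remaining qubits. Unused qubits are left unchanged.

Both also use the following rotation of Kraus operators. Suppose a process
has, among its Kraus operators, $L_0$ and $L_1$ with $L_0^\dagger L_1=0$
and $L_1^\dagger L_1=c\Pi$, where $\Pi$ is a projector. For $0\le\xi\le1$,
replace them by $L_0+\xi L_1$ and $\sqrt{1-\xi^2}\,L_1$. This adds
$\xi(L_0\rho L_1^\dagger+\hc)$ to the process. The old and new Stinespring
isometries satisfy
\begin{equation}
V^\dagger V'=I-\kappa\Pi,\qquad
\kappa=c\big(1-\sqrt{1-\xi^2}\big)\le c\,\xi^2 .
\label{eq:rot}
\end{equation}

\emph{The processes.} To prove Theorem 2, put
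$r=\lfloor\min\{s/128,(n-1)/\log_2s\}\rfloor\ge1$. Let $g\ge4$ be the
largest power of two with $32rg\le s$. Take $r$ registers of dimension
$g$, and let $\Pi_{iy}$ project register $i$ onto $\ket y$. For uniformly
random labels $y_1,\dots,y_r$ and $\theta=20\eps/r$, define
\[
\Sc(\rho)=\frac12\rho\otimes\ket0\bra0
+\frac1{2r}\sum_{i,y}\Pi_{iy}\rho\Pi_{iy}\otimes\ket1\bra1
+\theta\sum_i\big(\rho\Pi_{iy_i}\otimes\ket0\bra1+\hc\big).
\]
This map is trace preserving, and it is completely positive if
$2r\theta\le1$. Expanding the projectors in Pauli $Z$ strings shows that
$\chi$ has at most $8(1+3rg)\le s$ entries and that $\lone\chi\le4$.

For a basis input $\ket x$,
\[
\bra{x,0}\Sc(\ket x\bra x)\ket{x,1}=\theta\,\#\{i:x_i=y_i\}.
\]
Maximizing the real part of an $\eps$-accurate estimate of this quantity
recovers at least $90\%$ of the labels. So some label $y_i$ is found with
probability at least $0.6$. Fix this $i$.

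\emph{Comparison with a null process.} Let $\Sc_0$ be $\Sc$ without its
$i$th cross term. It does not depend on $y_i$. It is the average of the
process with no cross terms and the process with the remaining cross terms
doubled. The latter is completely positive for small $\eps$. We may
therefore include
\[
L_0=\tfrac12I\otimes\ket0,\qquad
L_1=(4r)^{-1/2}\Pi\otimes\ket1,\qquad \Pi=\Pi_{iy_i},
\]
among the Kraus operators of $\Sc_0$. The rotation with
$\xi=4\sqrt r\,\theta\le1/\sqrt2$ turns $\Sc_0$ into $\Sc$, with
$\kappa\le4\theta^2$.

We use a stopped version of the hybrid argument \cite{BBBV}. Call an
occurrence of the Kraus label $1$ a \emph{click}. Put
$m=\lfloor10^{-4}/(r\theta^2)\rfloor\ge1$. The \emph{stopped} experiment
applies $\Sc$ until $m$ clicks have occurred and applies $\Sc_0$
afterwards. Purify the null and stopped experiments, retaining all Kraus
labels. Let $\psi_t$ and $\psi_t'$ be their states before use $t$, and let
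$Q_t$ project onto fewer than $m$ earlier clicks. By Eq.~(\ref{eq:rot}),
the overlap of the final states is
\[
1-\kappa\sum_t\bra{\psi_t}Q_t\Pi\ket{\psi_t'} .
\]
In either experiment at most $m$ clicks occur at times when $Q_t=1$. Hence
\[
\sum_t\norm{Q_t\Pi\psi_t}^2\le4rm,\qquad
\sum_t\norm{Q_t\Pi\psi_t'}^2\le8rm .
\]
By Cauchy--Schwarz the overlap has modulus at least $1-6\kappa rm$. The
joint distributions of the output and the clicks thus differ by at most
$\sqrt{12\kappa rm}\le0.07$ in total variation.

In the null experiment the inputs do not depend on $y_i$. Averaged over
$y_i$, the expected number of clicks is therefore $N/(4rg)$. The stopped
and true experiments differ only after $m$ clicks. So the true probability
of finding $y_i$ is at most
\[
\frac1g+0.14+\frac N{4rgm}.
\]
For this to reach $0.6$ we need
$N=\Omega(rgm)=\Omega(gr^2/\eps^2)=\Omega(sr/\eps^2)$. \hfill$\square$

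\section{A nonadaptive lower bound from moment matching}
\label{app:non}

We prove Theorem 3. Put $K=\lceil3\log_2s\rceil$, and let $h$ be the
largest power of two with
\[
h\le\min\{s^{1/3},\,(200K^3\eps)^{-2}\}.
\]
If there is no such $h\ge K$, then $\eps^{-2}=O(K^7)$ and the result
follows from Theorem 2. So assume $h\ge K$. Let $\mu$ be the largest power
of two with $48h\mu\le s$. Then $\mu\ge h^2/96$ and
$\mu/h\ge s^{1/3}/96$. Define
\begin{equation}
\varphi=200\,\eps\,h^{-3/2},\qquad b=\varphi/\mu,\qquad\delta=2hK^2b,
\qquad\text{so that } h^2\varphi\le K^{-3}.
\label{eq:par}
\end{equation}
Here $o(1)$ refers to $s\to\infty$, uniformly in $\eps$.

\emph{The processes.} Take a flag and three registers of dimensions
$h,h,\mu$. Their total dimension is at most $s^2$. Denote the Pauli $Z$
strings on the three registers by $Z_\alpha$, $Z_j$ and $Z_\beta$. For a
real $h\times h\mu$ matrix $z$, put
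\begin{align*}
\Sc_z(\rho)={}&\frac1{2h}\sum_\alpha Z_\alpha\rho Z_\alpha\otimes\ket0\bra0
+\frac1{2h\mu}\sum_{j,\beta}Z_jZ_\beta\rho Z_jZ_\beta\otimes\ket1\bra1\\
&+\sum_{\alpha,j,\beta}z_{\alpha,j\beta}
\big(Z_\alpha\rho Z_jZ_\beta\otimes\ket0\bra1
+Z_jZ_\beta\rho Z_\alpha\otimes\ket1\bra0\big).
\end{align*}
This is a process whenever $\norm z\le1/(2h\sqrt\mu)$. Call $z$
\emph{good} if $\norm z\le1/(4h\sqrt\mu)$. For good $z$ we have
$\Sc_z=\frac12\Sc_0+\frac12\Sc_{2z}$ with both parts completely positive.
Any Kraus representation of $\frac12\Sc_0$ then extends to one of $\Sc_z$.

\emph{A sparse variable that imitates a shift.} We use the
moment-matching method of Refs.~\cite{LNS,CL}. For an odd polynomial $P$
of degree at most $K$, Markov's polynomial inequality gives
$|P(b)|\le h^{-1}\max_{|t|\le\delta/2}|P(t)|$. By Hahn--Banach, the
functional $P\mapsto P(b)$ is represented by a signed measure on
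$[-\delta/2,\delta/2]$ of total variation at most $1/h$. Reflecting its
negative part makes it a positive measure. Add a unit mass at $-b$ and
normalize. The result is the law of a variable $Y$ with
\begin{equation}
|Y|\le\delta/2,\qquad\Pr\{Y\ne-b\}\le1/h,\qquad
\mathbb EY^i=0\ \text{ for odd } i\le K .
\end{equation}
Thus $b+Y$ is usually zero, has mean $b$, and has the same first $K$
moments as $b-Y=2b-(b+Y)$.

Choose uniformly a basis state $\ket x$ of the third register and an
$h\times h$ sign matrix $W$. With independent copies of $Y$, put
\[
z_{\alpha,j\beta}=W_{\alpha j}(-1)^{\beta\cdot x}(b+Y_{\alpha j\beta}).
\]
Except with probability $he^{-\mu/3}+h\mu/K!\le s^{-2}$, the entries with
$Y\ne-b$ number at most $2\mu$ in each row and at most $K$ in each column.
On this event the absolute row sums of $z$ are at most $3\mu\delta$ and
the absolute column sums are at most $2K\delta$. By the Schur test and
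Eq.~(\ref{eq:par}),
\[
\norm z\le\delta\sqrt{6\mu K}\le\frac1{4h\sqrt\mu},\qquad
\lone z\le3h\mu\delta\le\frac6K .
\]
So $z$ is good, $\chi$ has at most $8(h+5h\mu)\le s$ entries, and
$\lone\chi\le4$. The row and column bounds remain valid if, for one fixed
pair $(\alpha,j)$, any of the factors $b+Y$ are replaced by $b-Y$ or by
zero.

\emph{Tomography reveals most signs.} Apply $\Sc_z$ to
$\ket+\ket+\ket x$, where $\ket+$ is the uniform superposition. In
orthonormal bases, the $\ket0\bra1$ flag block of the output is the
$h\times h$ matrix
\[
f_{\alpha j}=\sum_\beta(-1)^{\beta\cdot x}z_{\alpha,j\beta}.
\]
Given $x$, an $\eps$-accurate estimate of $\Sc_z$ yields $\hat f$ with
$\norm{\hat f-f}_1\le\eps$. The entries of $f-\varphi W$ have mean zero
and variance at most $\mu\delta^2/h$. Hence
\[
\mathbb E\norm{f-\varphi W}_1^2\le h^2\mu\delta^2
=O(\eps^2hK^4/\mu)=o(\eps^2).
\]
Also $\norm W\le3\sqrt h$ with probability $1-o(1)$, by the standard bound
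for random sign matrices.

Let $\hat W$ minimize $\norm{\varphi\hat W-\hat f}_1$ over sign matrices
of norm at most $3\sqrt h$. With probability $2/3-o(1)$,
\[
\fro{W-\hat W}^2\le\norm{W-\hat W}\,\norm{W-\hat W}_1
\le6\sqrt h\cdot4\eps/\varphi=0.12\,h^2 ,
\]
so at most $3\%$ of the signs are wrong. Set every entry of $\hat W$ to
$-1$ when $\Sc_z$ is not a process. On average over $x,\alpha,j$ we
conclude that
\begin{equation}
\Pr\{\hat W_{\alpha j}=1\mid W_{\alpha j}=1,x\}
-\Pr\{\hat W_{\alpha j}=1\mid W_{\alpha j}=-1,x\}\ge1/4 .
\label{eq:bias}
\end{equation}
We now fix $x,\alpha,j$ and bound the left side, assuming that
$N\le1/(32h\delta^2)$.

\emph{Replacing one entry.} Let $z$ be good with $z_{\alpha,j\beta}=0$,
and give this entry a complex value $\omega$. Put
$L_0=(4h)^{-1/2}Z_\alpha\otimes\ket0$ and
$M=(4h)^{1/2}Z_jZ_\beta\otimes\ket1$. The change replaces the Kraus term
$L_0\rho L_0^\dagger$ of $\Sc_z$ by
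\[
(L_0+\omega M)\rho(L_0+\bar\omega M)^\dagger-\omega^2M\rho M^\dagger .
\]
Since $L_0^\dagger M=0$, the resulting map has diamond norm at most
$1+8h|\omega|^2$. The probability that $\hat W_{\alpha j}=1$ therefore
extends to a polynomial in $\omega$ of modulus at most $e$ on
$|\omega|\le2\delta$. For real $|\omega|\le\delta$ the map is a process,
and the polynomial is the actual probability. By Cauchy's estimate, its
terms of degree above $K$ contribute at most $e2^{-K}$ there. So replacing
$b+Y$ by $b-Y$ in this entry changes the mean probability by at most
$2e2^{-K}$.

Start from $W_{\alpha j}=1$ and make this replacement for each of the
$\mu$ values of $\beta$ in turn. Including the chance that the other
entries are not good, the total change is at most
$\mu(2e2^{-K}+s^{-2})=o(1)$. The entries are now distributed as for
$W_{\alpha j}=-1$, shifted by $2b(-1)^{\beta\cdot x}$.

\emph{Removing the shift.} Put $\Pi_x=\ket x\bra x$. We have
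\[
\sum_\beta(-1)^{\beta\cdot x}Z_\beta=\mu\Pi_x,\qquad
\mu^{-1}\sum_\beta Z_\beta\rho Z_\beta=\sum_y\Pi_y\rho\Pi_y .
\]
So for good $z$ we may take $L_1=(4h)^{-1/2}Z_j\Pi_x\otimes\ket1$ as a
Kraus operator. The shift is the rotation of $L_0,L_1$ with
$\xi=8h\varphi\le1$, and Eq.~(\ref{eq:rot}) holds with
$\kappa\le16h\varphi^2$.

Let $w_x$ be the expectation of $\Pi_x$ in the input state, summed over
the $N$ uses. The two purified outputs have overlap
$\langle(I-\kappa\Pi_x)^{\otimes N}\rangle\ge1-\kappa w_x$. Removing the
shift thus changes any probability by at most $\sqrt{2\kappa w_x}$. The
input was fixed in advance, so $\sum_xw_x=N$. This is where nonadaptivity
is essential. Averaging over $x$, Eq.~(\ref{eq:bias}) gives
\[
1/4\le o(1)+\sqrt{32h\varphi^2N/\mu}.
\]

We have shown that either $N>1/(32h\delta^2)$ or
$N=\Omega(\mu/(h\varphi^2))$. By Eq.~(\ref{eq:par}),
\[
N=\Omega\!\left(\frac{\min\{\mu^2/K^4,\ \mu h^2\}}{\eps^2}\right)
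=\Omega\!\left(\frac{sh}{K^4\eps^2}\right).
\]
Substituting the value of $h$ gives Eq.~(\ref{eq:lower}). \hfill$\square$

\end{document}
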